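# STRATIFICATION NEED NOT SAVE LABELS: THE EXACT PRICE OF CERTIFICATION WITH MANY STRATA

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen evaluation policy can be certified by drawing verified labels from $K$ strata until its aggregate risk is shown to be below $\alpha$, with error probability $\delta$. For fixed strata, the optimal cost is asymptotic to $L/C^\star$, where $L=\log(1/\delta)$ and $C^\star$ is a Chernoff rate. We determine the exact leading constant of the expected cost when $K$ grows at any rate relative to $L$. If $K=o(L)$, the Chernoff constant remains attainable for arbitrary prevalences and risks, including risks zero and one. For equally prevalent strata with $K/L\to\infty$, adaptive allocation gains nothing at first order over pooled sampling, however heterogeneous the risks are. If $K/L$ has a finite positive limit, the constant is given by a single-stratum variational formula. It lies strictly between the other two for every heterogeneous risk profile. One anytime-valid auditor attains all these constants without knowing the profile. An exponential strong converse holds even for auditors that know the risks up to relabeling. The collapse to pooled sampling follows from a sharp information inequality for sequentially sampled Bernoulli mixtures.

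## 1 Introduction

An auditor of a legal citation checker can divide its tasks by jurisdiction, by court, or by source document. Each refinement exposes more variation in error rates, which an optimal allocation of labels could exploit. With a stratum for every document, however, most strata will never receive a label.

*Consensus Need Not Be Evidence* (Anonymous, 2027), abbreviated CNE, analyzes this audit for a fixed partition. Its Theorem 4 shows that convergent betting designs stop almost surely after $(1+o(1))L/C^\star$ labels at interior safe risks. Its Theorem 5 gives the expected-cost lower bound $L/C^\star$. The rate $C^\star$ can only increase under refinement, because it charges nothing for learning which stratum has which risk.

**Research question.** *What is the exact label cost of certification when the number of strata is not negligible relative to the required evidence?*

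Our contributions are:

1. **A pooling barrier.** For every distribution of stratum risks, we construct an unsafe distribution against which no adaptive resampling extracts more information per label than pooled sampling (Theorem 1).
2. **The exact price at every scale.** We prove matching upper and lower bounds on the expected cost for populations that may combine large and small strata (Theorems 2 and 3). The constant of CNE is the case $K/L\to0$.
3. **Two sharp thresholds.** For equally prevalent strata with a heterogeneous profile, the Chernoff constant is attainable exactly when $K/L\to0$. Pooling is first-order optimal exactly when $K/L\to\infty$ (Corollary 3).

## 2 Related Work

**Characteristic times.** The allocation game originates with Chernoff (1959), and Garivier & Kaufmann (2016) attain its value in best-arm identification. Juneja & Krishnasamy (2019) obtain the equal-KL solution for half-spaces and an algorithm that is asymptotically optimal in expectation. Degenne & Serré (2026) determine the first-order constant for general models with a fixed number of sources, and attain it by learning a block design. Expected-time optimality for fixed $K$ is therefore known. Our contribution concerns growing $K$.

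**Many arms and unknown ordering.** Simchowitz et al. (2017) show that characteristic times can miss the cost of learning an allocation. We adopt their device of averaging over permutations. Aronow et al. (2026) determine the permutation-averaged complexity of best-arm identification up to constant factors. Chen & Wang (2018) find exact error exponents for anonymous heterogeneous sources without adaptive sampling. Lee & Valiant (2019) estimate the fraction of positively biased coins with order-optimal cost. Their reduction of a many-coin procedure to single-coin stopping rules is a precursor of our approach.

**Stratified inference and optimal evidence.** Spertus et al. (2024) construct sequential tests of a stratified mean, and Hait (2026) compares pooled and stratified anytime-valid designs. Carpentier & Munos (2012) study how the number of strata affects minimax estimation rates. We use a finite form of the duality between log-optimal evidence and least favorable mixtures (Grünwald et al., 2024; Larsson et al., 2025). The converse also uses the standard method of types and exponential tilting (Dembo & Zeitouni, 1998).

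## 3 Problem Setup: Strata, Profiles, and Plans

Fix $\alpha\in(0,1)$. We use the frozen audit model of CNE.

**Assumption 1 (Audit model).** *Stratum $k$ has known prevalence $\pi_k>0$ and unknown risk $r_k\in[0,1]$, with $\sum_k\pi_k=1$. A query returns a fresh independent $\mathrm{Bernoulli}(r_k)$ loss, called a label. The auditor chooses queries using past labels and independent randomness.*

Let $\tau$ be the number of labels at certification, with $\tau=\infty$ if no certificate is issued. An auditor is *$\delta$-valid* if it satisfies the time-uniform guarantee
$$\mathbb P_q(\tau<\infty)\le\delta\qquad\text{whenever }\pi^\top q\ge\alpha .$$

Write $\mathrm{kl}$ for binary relative entropy and put
$$u(r,z)=\max\{q\in[0,1]:\mathrm{kl}(r,q)\le z\}.$$
For $\pi^\top r<\alpha$, let $C^\star(r)$ be the root $z$ of $\sum_k\pi_ku(r_k,z)=\alpha$. At interior risks this is the Chernoff rate (CNE, Proposition 2).

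We consider sequences of audits with $L=\log(1/\delta)\to\infty$ and suppress the sequence index.

**Assumption 2 (Block limit).** *The strata form a fixed number of known blocks. Block $g$ has fixed total prevalence $p_g>0$ and $K_g$ strata, with*
$$\frac{K_g}{L}\to\kappa_g\in[0,\infty],\qquad \frac1{p_g}\sum_{k\in g}\pi_k\delta_{r_k}\Rightarrow\mu_g .$$
*If $\kappa_g>0$, the strata in block $g$ have equal prevalence. The means $R_g$ of the profiles $\mu_g$ satisfy $\sum_gp_gR_g<\alpha$.*

Call a block *coarse* if $\kappa_g=0$, *critical* if $0<\kappa_g<\infty$, and *fine* if $\kappa_g=\infty$. Any fixed safe instance of CNE is a single coarse block.

**Sampling one stratum.** A *record* is a finite binary string $x$. Let $\ell_q(x)$ be its Bernoulli likelihood and $m_\mu(x)=\int\ell_r(x)\,\mu(dr)$. A *plan* is a randomized stopping rule for one stratum. It produces a record $X$ of length $N\ge0$, and
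$$\mathbb P_q(X=x)=w(x)\ell_q(x)$$
for weights $w$ that do not depend on $q$. Under $\mathbb E_\mu$, the risk is drawn once from $\mu$ and then generates every label.

## 4 Why Stratification Can Fail

Pooled sampling draws each stratum according to prevalence and ignores its identity. At aggregate risk $R$, it earns $\mathrm{kl}(R,\alpha)$ evidence per label. An auditor might try to do better by revisiting strata whose first labels look informative. The next theorem rules this out when unsafe profiles are constrained only through their mean.

**Theorem 1 (Pooling barrier).** *Let $\mu$ be a probability measure on $[0,1]$ with mean $R$, and let $z>0$. There is a probability measure $\nu$ on $[0,1]$ with mean $u(R,z)$ such that every plan with $\mathbb E_\mu N<\infty$ satisfies*
$$\mathbb E_\mu\log\frac{m_\mu(X)}{m_\nu(X)}\le z\,\mathbb E_\mu N. \tag{1}$$

For $R<1$, the one-label plan gives equality. The difficulty is that a single $\nu$ must work for all plans. Moving each risk $r$ to $u(r,z)$ satisfies (1), but gives a strictly smaller mean unless $\mu$ is a point mass. Appendix A both moves and reweights the risks.

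**Corollary 1 (Finite-sample bound for arbitrary prevalences).** *Draw the $r_k$ independently from $\mu$, with mean $R<\alpha$. Suppose*
$$\beta:=\alpha+\sqrt{\tfrac L2\textstyle\sum_k\pi_k^2}<1 .$$
*If a $\delta$-valid auditor certifies within $n$ labels with probability $P>2\delta$, then*
$$\mathbb E\min(\tau,n)\ge\frac{\mathrm{kl}(P,2\delta)}{\mathrm{kl}(R,\beta)} .$$
*The probability and expectation include the draw of the risks.*

## 5 SWEEP: Auditing with Single-Stratum Probes

A *probe* is a plan of bounded length together with a real score $S=S(X)$. A *design* specifies a number $\theta>0$ and, for each block $g$, a probe with score $S_g$, a number $y_g\ge0$, and whether to merge the block. A merged block acts as one stratum, with each label drawn according to within-block prevalence.

The design runs its probe independently $M_k=1+\lfloor y_gL\pi_k\rfloor$ times on each resulting stratum $k\in g$. Its evidence is
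$$\log\mathcal E=\theta L\alpha+\sum_{\text{runs}}S-\sum_g\sum_{k\in g}\max_{q\in[0,1]}\big\{\theta L\pi_kq+M_k\log\mathbb E_qe^{S_g}\big\}. \tag{2}$$

Fix an enumeration of the designs with rational parameters, scores, and stopping probabilities. Put $B=\lceil\log(2+L)\rceil$. A design is *eligible* if it is among the first $B$, has at most $BL$ runs, and satisfies $N\le B$ and $|S|\le B$ for each probe. SWEEP has three stages, each using fresh labels.

1. **Pilot.** For each eligible design, execute $\lceil\sqrt L\rceil$ runs sampled uniformly with replacement from its list of runs. Rescale the averages to obtain unbiased estimates $\hat c$ of its expected cost and $\hat e$ of $\mathbb E_r\log\mathcal E$.
2. **Sweep.** Among designs with $\hat e\ge L+3L^{7/8}$, execute the first that minimizes $\hat c$, if there is one. Certify if $\mathcal E\ge2/\delta$.
3. **Fallback.** Otherwise draw pooled labels. Certify at the first $n$ for which their average is below $\alpha-\sqrt{\log(2n(n+1)/\delta)/(2n)}$.

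The inputs are only $\pi$, the blocks, $\alpha$, and $\delta$.

## 6 The Exact Price of Certification

For a profile $\mu$ with mean $R$, and for $0<h<\infty$ and $z>0$, define
$$u_h(\mu,z)=\frac1h\inf_{\text{probes}}\Big\{\max_{q\in[0,1]}\log\mathbb E_qe^{S+hq}-\mathbb E_\mu S+z\,\mathbb E_\mu N\Big\}. \tag{3}$$
At the endpoints, set
$$u_0(\mu,z)=u(R,z),\qquad u_\infty(\mu,z)=\int u(r,z)\,\mu(dr).$$

**Proposition 1 (Interpolation).** *Let $0<h<\infty$.*

*(a) We have $u_\infty\le u_h\le u_0$. The function $u_h$ is concave and nondecreasing in $z$, and $hu_h$ is subadditive and 1-Lipschitz in $h$.*

*(b) As $h\to\infty$, $u_h\to u_\infty$ uniformly in $z$.*

*(c) Both inequalities in (a) are strict unless $\mu$ is a point mass.*

With the conventions $1/0=\infty$ and $1/\infty=0$, the price of certification is
$$T=\inf_{\theta>0}\ \sup_{z>0}\ \frac{1+\theta\{U_\theta(z)-\alpha\}}{z},\qquad U_\theta(z)=\sum_gp_g\,u_{\theta p_g/\kappa_g}(\mu_g,z). \tag{4}$$

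**Theorem 2 (Validity and expected cost).** *SWEEP is $\delta$-valid for every input. Under Assumptions 1 and 2,*
$$\mathbb E_r\tau/L\to T\in(0,\infty).$$

Let $\overline{\mathbb P}$ average over uniform, independent permutations of the risks within each critical or fine block.

**Theorem 3 (Exponential strong converse).** *Under Assumptions 1 and 2, consider any sequence of $\delta$-valid auditors, which may know the risks up to these permutations. For every $t<T$ there is $c>0$ such that, eventually,*
$$\overline{\mathbb P}(\tau\le tL)\le e^{-cL}.$$
*In particular, $\liminf\overline{\mathbb E}\tau/L\ge T$.*

The averaging excludes auditors with the ordered risk vector built in. For an auditor that treats equally prevalent strata within a block symmetrically, the bound holds at every ordering.

**Corollary 2 (Explicit rates).** *If no block is critical, then $1/T$ is the unique root $z$ of*
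$$\sum_{g\text{ coarse}}p_g\int u(r,z)\,\mu_g(dr)+\sum_{g\text{ fine}}p_g\,u(R_g,z)=\alpha. \tag{5}$$
*In particular, suppose only that $K=o(L)$ and that $\alpha-\pi^\top r$ is bounded below by a positive constant. Then SWEEP with one block satisfies $\mathbb E_r\tau\sim L/C^\star(r)$.*

**Corollary 3 (Sharp thresholds).** *Consider one block of equally prevalent strata with $K/L\to\kappa$. Suppose its profile $\mu$ has mean $R<\alpha$ and is not a point mass. Let $C^\star$ solve $u_\infty(\mu,C^\star)=\alpha$. Then $T(\kappa)$ is continuous on $[0,\infty]$, and for every $0<\kappa<\infty$,*
$$\frac1{C^\star}=T(0)<T(\kappa)<T(\infty)=\frac1{\mathrm{kl}(R,\alpha)} .$$

## 7 Examples: Refinement and Deterministic Errors

**Refining the canonical audit.** CNE considers risks $(0.07,0.22,0.11,0.01)$ with prevalences $(0.40,0.10,0.05,0.45)$ and $\alpha=0.08$. Keep this profile, but spread it over $K$ equally prevalent strata in unknown order. The Chernoff constant is about $265$ for every $K$. By Corollary 3, the true constant passes through every value between this and $1/\mathrm{kl}(0.06,0.08)\approx338$ as $\kappa$ varies.

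**An unbounded gap.** Let $\mu=(\delta_0+\delta_1)/2$ and $\alpha=1/2+\Delta$. Then
$$C^\star=-\log(1-2\Delta),\qquad \mathrm{kl}(R,\alpha)=-\tfrac12\log(1-4\Delta^2).$$
Thus $T(\infty)/T(0)\sim1/\Delta$ as $\Delta\to0$. Both rates are continuous in the profile, so Theorem 3 can exceed the lower bound of CNE by an arbitrarily large factor even at interior risks.

## 8 Discussion and Limitations

**Scope of the asymptotics.** Theorems 2 and 3 are first-order statements at a positive limiting safety margin. Equal within-block prevalences are required outside coarse blocks. Corollary 1 is nonasymptotic and allows arbitrary prevalences.

**Dependence on the confidence level.** SWEEP uses $\delta$ to select its design. CNE's fixed-partition result uses one evidence process for all $\delta$. We do not claim that a single process attains (4) at all scales.

**Computation.** The critical constant is variational, and we have no closed form for it. SWEEP establishes attainability and is not tuned for small budgets.

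## 9 Conclusion

The value of a partition depends on its size relative to $\log(1/\delta)$. Coarse partitions deliver the full Chernoff gain, critical partitions deliver a strict part of it, and fine partitions in unknown order deliver none. Formula (4) gives the optimal expected cost in all three regimes and in their combinations.

## A Proofs of the Pooling Barrier

Auxiliary notation is local to each appendix.

### A.1 Proof of Theorem 1

**Step 1. Reduce to two atoms and bounded plans.** If $\mu=\delta_R$, take $\nu=\delta_{u(R,z)}$ and apply Wald's identity. Otherwise $0<R<1$, and $\beta=u(R,z)$ lies in $(R,1)$ with $\mathrm{kl}(R,\beta)=z$.

It suffices to prove (1) for bounded plans. Indeed, truncate a plan at length $d$ and put $b_d=\mathbb P_\mu(N\ge d)$. By the log-sum inequality, records of length $d$ contribute at least $b_d\log b_d$ to the truncated divergence. This tends to zero, while the contribution of shorter records tends to the left side of (1).

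Consider the set of laws with mean $R$ that admit a suitable $\nu$ for all bounded plans. It is convex, by joint convexity of relative entropy. It is weakly closed, by weak compactness of the possible $\nu$ and lower semicontinuity of relative entropy. Every law with mean $R$ is a weak limit of finitely supported laws on $(0,1)$ with that mean. Each of these is a finite mixture of $\delta_R$ and two-point laws with mean $R$. We may therefore assume that $\mu$ has two atoms, $0<r_1<R<r_2<1$.

**Step 2. Construct a family of candidates.** Put $a=\beta/R>1$ and $b=(1-\beta)/(1-R)<1$. For real $t$, with $t_\pm=\max(\pm t,0)$, define
$$A(r)=ar+t_+(r-R),\qquad B(r)=b(1-r)+t_-(r-R),\qquad C=A+B,\qquad M=A/C .$$
As long as $A,B>0$ on $[r_1,r_2]$, let $\nu$ put mass $\mu\{r_i\}C(r_i)$ at $q_i=M(r_i)$. Since $A$ and $C$ are affine, $\nu$ has total mass $C(R)=1$ and mean $A(R)=\beta$. Set
$$\omega_0=\log\frac{C(r_2)}{C(r_1)},\qquad \Delta_1=\log\frac{q_1/r_1}{q_2/r_2},\qquad \Delta_0=\log\frac{(1-q_1)/(1-r_1)}{(1-q_2)/(1-r_2)} .$$
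We have $\omega_0>0$ because $C'=a-b+|t|>0$. Also
$$\omega_0-\Delta_1=\log\frac{A(r_2)/r_2}{A(r_1)/r_1}\ge0,\qquad \omega_0-\Delta_0=\log\frac{B(r_2)/(1-r_2)}{B(r_1)/(1-r_1)}\ge0 .$$
The first difference vanishes for $t\le0$, and the second for $t\ge0$.

As $t$ decreases from zero until $B(r_1)$ vanishes, $\Delta_0$ moves continuously from a positive value to $-\infty$. Let $\underline t<0$ be its first zero. As $t$ increases until $A(r_1)$ vanishes, $\Delta_1$ likewise has a first zero $\bar t>0$. On $[\underline t,\bar t]$,
$$0\le\Delta_0,\Delta_1\le\omega_0. \tag{6}$$

On this interval $q_i>r_i$ for both $i$. For $t\le0$, the inequality $A(r_1)/r_1>B(r_1)/(1-r_1)$ gives $q_1>r_1$, and then $\Delta_0\ge0$ gives $q_2>r_2$. For $t\ge0$, the same comparison at $r_2$ gives $q_2>r_2$, and $\Delta_1\ge0$ gives $q_1>r_1$. Finally, $\Delta_0\ge0$ implies $q_2>q_1$, so the fractional linear map $M$ is increasing.

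**Step 3. Prove unimodality.** Let $k(r)=\mathrm{kl}(r,M(r))$, so that $k(R)=z$. Differentiation gives
$$k''(r)=\frac{A(0)^2}{rA(r)^2}+\frac{B(1)^2}{(1-r)B(r)^2}-\frac{(C')^2}{C(r)^2}.$$
We claim that $k''<0$ at every critical point in $[r_1,r_2]$. This is immediate for $t=0$.

For $t<0$, the sign of $k''$ is that of
$$B(1)^2-(C')^2(1-r)(1-M(r))^2,$$
which increases strictly on $[r_1,1)$. Since $M(r_2)>r_2$ and $M(1)<1$, the map $M$ has a fixed point $r^\circ\in(r_2,1)$. There $k$ attains its minimum zero, so $k'(r^\circ)=0$. A critical point $r\le r_2$ with $k''(r)\ge0$ would force $k'(r^\circ)>0$.

For $t>0$, $A$ has a zero in $(0,r_1)$, and $M$ has a fixed point $r^\circ$ between that zero and $r_1$. On $[r^\circ,r_2]$, the sign of $k''$ is that of the strictly decreasing function $A(0)^2-(C')^2rM(r)^2$. A critical point $r\ge r_1$ with $k''(r)\ge0$ would force $k'(r^\circ)<0$. This proves the claim.

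Consequently, $k'(R)\ge0$ implies $k\le z$ on $[r_1,R]$, and $k'(R)\le0$ implies $k\le z$ on $[R,r_2]$.

**Step 4. Select the candidate.** Let $\hat r(x)$ be the posterior mean under $\mu$, and put $\omega(x)=\omega_0-\sum_i\Delta_{x_i}$. By Bayes' rule, $\omega(x)$ is the posterior log-odds of the second atom under $\nu$ minus those under $\mu$. We choose $t$ so that
$$k(r_1)\le z,\qquad k(r_2)\le z,\qquad k(\hat r(x))\le z\ \text{ whenever }\omega(x)>0. \tag{7}$$

Suppose $k'(R)\ge0$ at $t=\underline t$, and take this $t$. Then $\Delta_0=0$ and $\Delta_1=\omega_0$. A record with $\omega(x)>0$ contains only zeros, so $\hat r(x)\in[r_1,R]$, where $k\le z$. Moreover, $\Delta_0=0$ places $(r_2,q_2)$ on the segment from $(r_1,q_1)$ to $(1,1)$. Convexity of $\mathrm{kl}$ gives $k(r_2)\le k(r_1)\le z$.

Suppose instead that $k'(R)\le0$ at $t=\bar t$, and take this $t$. Now $\omega(x)>0$ only for records of ones, for which $\hat r(x)\in[R,r_2]$. The point $(r_1,q_1)$ lies between $(0,0)$ and $(r_2,q_2)$, so $k(r_1)\le k(r_2)\le z$.

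If neither case applies, continuity gives a $t$ with $k'(R)=0$. Then $k\le z$ throughout $[r_1,r_2]$. Thus (7) can always be arranged.

**Step 5. Bound the divergence with a potential.** Define
$$g_\omega(p)=\frac{pe^\omega}{1-p+pe^\omega},\qquad \Phi(p,\omega)=\mathrm{kl}(p,g_\omega(p))=\log(1-p+pe^\omega)-p\omega,$$
and $\bar k(p)=(1-p)k(r_1)+pk(r_2)$. Let $p_n$ be the posterior probability of $r_2$ after $n$ labels, and let $\omega_n$ be the corresponding value of $\omega$. Apply the chain rule to the pair consisting of the atom index and the record, in both orders. This gives
$$\mathbb E_\mu\log\frac{m_\mu(X)}{m_\nu(X)}=\Phi(p_0,\omega_0)+\mathbb E_\mu\sum_{n<N}\bar k(p_n)-\mathbb E_\mu\Phi(p_N,\omega_N). \tag{8}$$
Replacing $\omega_N$ by its positive part can only increase the right side. Telescoping then bounds it by $\mathbb E_\mu\sum_{n<N}H(p_n,\omega_n)$, where
$$H(p,\omega)=\bar k(p)+\Phi(p,\omega_+)-\sum_{i=0}^1P_i\,\Phi\big(p^{(i)},(\omega-\Delta_i)_+\big).$$
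Here $P_i$ is the probability of label $i$ at posterior $p$, and $p^{(i)}$ is the updated posterior.

If $\omega\le0$, then $H=\bar k(p)\le z$ by (6) and (7). For $\omega\ge0$, the function $d_\omega(p)=\partial_\omega\Phi=g_\omega(p)-p$ is concave in $p$ and increasing in $\omega$, with $d_0=0$. Since $\sum_iP_ip^{(i)}=p$,
$$\partial_\omega H=d_\omega(p)-\sum_iP_i\,d_{(\omega-\Delta_i)_+}(p^{(i)})\ \ge\ d_\omega(p)-\sum_iP_i\,d_\omega(p^{(i)})\ \ge\ 0 .$$
Hence $H(p,\omega)\le H(p,\omega_0)$ for $0<\omega\le\omega_0$.

At $\omega_0$ the positive parts are inactive, by (6). The chain rule then identifies $H(p,\omega_0)$ as the one-label divergence between the mixture of $r_1,r_2$ with weight $p$ and the mixture of $q_1,q_2$ with weight $g_{\omega_0}(p)$. Their means are $\hat r=(1-p)r_1+pr_2$ and
$$\frac{(1-p)A(r_1)+pA(r_2)}{(1-p)C(r_1)+pC(r_2)}=M(\hat r).$$
So $H(p,\omega_0)=k(\hat r)$. By (7), $H\le z$ at every reachable state, which proves (1). ∎

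### A.2 Proof of Corollary 1

Take $\nu$ from Theorem 1 with $z=\mathrm{kl}(R,\beta)$, so that its mean is $\beta$. If the $q_k$ are independent with law $\nu$, Hoeffding's inequality gives $\mathbb P(\pi^\top q<\alpha)\le\delta$. Under this prior, the auditor therefore certifies with probability at most $2\delta$.

Stop at $\min(\tau,n)$ and let $X_k$ be the record of stratum $k$. The log-likelihood ratio of the transcript under the two priors is $\sum_k\log\{m_\mu(X_k)/m_\nu(X_k)\}$. Each $X_k$ is produced by a plan, whose independent randomness consists of the auditor's seed and the label sequences of all other strata. By (1), the divergence is at most $z\,\mathbb E\min(\tau,n)$. By data processing, it is at least $\mathrm{kl}(P,2\delta)$. ∎

## B Proof of Proposition 1

**Step 1. Record basic facts.** Joint convexity and lower semicontinuity of $\mathrm{kl}$ show that $u$ is jointly concave and continuous in each argument. Also $u(r,0)=r$, $u(1,z)=1$, and $u(r,z)\ge u(0,z)=1-e^{-z}$.

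Fix $z>0$ and write $q_a=u(a,z)$. For $a\in(0,1)$, the two ratios $a/q_a$ and $(1-a)/(1-q_a)$ determine $(a,q_a)$. The equality case of the log-sum inequality therefore shows that $u(\cdot,z)$ is strictly concave, and hence strictly increasing.

For such $a$, use the one-label likelihood-ratio score of CNE (Proposition 7):
$$s_a(i)=\log\frac{\ell_a(i)}{\ell_{q_a}(i)},\qquad y_a=\frac{q_a(1-q_a)}{q_a-a},\qquad \mathbb E_qe^{s_a}=1+\frac{q_a-q}{y_a}.$$
Implicit differentiation shows that $\phi_a(r)=q_a+y_a(z-\mathbb E_rs_a)$ is the tangent to $u(\cdot,z)$ at $a$. Thus $u(r,z)=\inf_a\phi_a(r)$ on $[0,1]$.

Call a probe *normalized* if $\mathbb E_qe^{S+hq}\le1$ for all $q$. Adding a constant to $S$ does not change the objective in (3), so
$$u_h(\mu,z)=\inf_{\text{normalized probes}}h^{-1}\mathbb E_\mu[zN-S].$$
A bounded score may also depend on the plan's seed. Replacing it by $\log\mathbb E[e^S\mid X]$, which does not depend on the risk, preserves $\mathbb E_qe^S$ and does not decrease $\mathbb E_\mu S$. We may therefore mix and concatenate probes.

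**Step 2. Prove (a).** Concavity, monotonicity, and the Lipschitz property follow directly from (3). Concatenation gives subadditivity.

For a normalized probe and $r\in[0,1]$, put $Z_r=e^{S+hq_r}\ell_{q_r}(X)/\ell_r(X)$. Then $\mathbb E_rZ_r\le1$, and Wald's identity gives
$$D(r):=\mathbb E_r[zN-S]-hq_r=-\mathbb E_r\log Z_r+\{z-\mathrm{kl}(r,q_r)\}\mathbb E_rN\ \ge0. \tag{9}$$
Integration proves $u_h\ge u_\infty$.

For $a\in(0,1)$, choose an integer $n>\max(2,hy_a)$. Let the probe $\Pi_a$ draw $N\sim\mathrm{Bin}(n,hy_a/n)$ labels and score $S=\sum_{i\le N}s_a(X_i)-hq_a$. Then
$$\mathbb E_qe^{S+hq}=e^{h(q-q_a)}\{1+h(q_a-q)/n\}^n\le1, \tag{10}$$
and $h^{-1}\mathbb E_r[zN-S]=\phi_a(r)$. Hence $u_h\le\inf_a\phi_a(R)=u_0$.

**Step 3. Prove (b).** Given $\varepsilon>0$, compactness provides finitely many tangents whose minimum is at most $u(\cdot,z)+\varepsilon$. Draw $m$ unscored labels, select the tangent $\phi_a$ that is smallest at their average, and run $\Pi_a$. This probe is normalized and gives
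$$u_h\le u_\infty+\varepsilon+O(m^{-1/2})+zm/h,$$
with an implied constant independent of $h$. Let $h\to\infty$, then $m\to\infty$, then $\varepsilon\to0$.

All the functions involved are monotone in $z$, with limits $R$ at zero and $1$ at infinity. Since $u_\infty$ is continuous, the convergence is uniform.

**Step 4. Prove the strict upper inequality.** Suppose $\mu$ is not a point mass, so $R\in(0,1)$. Modify $\Pi_R$ by adding
$$\log\{1+\varepsilon(X_1-R)(X_2-R)\}$$
to its score when $N=2$. This changes (10) by at most a constant times $\varepsilon\{\mathbb E_q[e^{s_R(X_1)}(X_1-R)]\}^2$. The expectation inside the square is affine in $q$ and vanishes at $q_R$, so the change is $O(\varepsilon(q-q_R)^2)$.

The logarithm of (10) is strongly concave with maximum zero at $q_R$. Hence (10) is at most $1-c(q-q_R)^2$ for some $c>0$, and the modified probe is normalized for small $\varepsilon>0$. Its mean score increases by $\varepsilon\operatorname{Var}_\mu(r)+O(\varepsilon^2)>0$. Thus $u_h<u_0$.

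**Step 5. Prove the strict lower inequality.** Suppose $u_h=u_\infty$, and take normalized probes with $\int D\,d\mu\to0$. Along a subsequence, $D\to0$ almost everywhere under $\mu$, and hence at two points $r<r'$.

Let $a\in\{r,r'\}$. By (9), $\mathbb E_a[Z_a-1-\log Z_a]\le D(a)$, so $Z_a\to1$ in probability. Applying (9) with $z/2$ in place of $z$ gives $(z/2)\mathbb E_aN\le D(a)+h$, so the lengths are tight.

Pass to a subsequence on which the stopping probability at every record converges. The limiting plan, with weights $w$, stops almost surely under both $r$ and $r'$. Moreover,
$$S(x)\to\log\frac{\ell_a(x)}{\ell_{q_a}(x)}-hq_a\qquad\text{whenever }w(x)\ell_a(x)>0. \tag{11}$$
By Fatou's lemma, the limiting scores on these records satisfy the normalization constraint.

Since $q_r\ne q_{r'}$, (11) forces $w(\varnothing)=0$. This excludes $r'=1$, because $D(1)\ge z\mathbb E_1N$. If $r=0$, the all-zero records already contribute one to the constraint at $q=q_0$. Some stopping record begins with a one, and it makes a further positive contribution. This is a contradiction.

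So $r$ and $r'$ are both interior, and every stopping record satisfies
$$\sum_i(s_{r'}-s_r)(x_i)=h(q_{r'}-q_r).$$
Both possible increments are positive, since strict concavity makes $q_a/a$ and $(1-q_a)/(1-a)$ strictly decreasing. Stopping records therefore have bounded length.

Take a longest stopping record and flip its last label. The result is reachable and has no longer stopping extension, so it is also a stopping record. The two increments are therefore equal, and $N$ is a constant $n\ge1$. The constraint now reads
$$e^{h(q-q_r)}\{1+(q_r-q)/y_r\}^n\le1 .$$
By (11), equality holds at both $q_r$ and $q_{r'}$. The left side is strictly log-concave, so it exceeds one between them, a contradiction. ∎

## C Proof of Theorem 2

**Step 1. Check validity and finiteness.** For every design and every unsafe $q$, independence in (2) gives
$$\mathbb E_q\mathcal E\le e^{\theta L(\alpha-\pi^\top q)}\le1 .$$
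Conditionally on the pilot, the sweep therefore errs with probability at most $\delta/2$. By Hoeffding's inequality, the fallback errs with probability at most $\sum_n\delta/\{2n(n+1)\}=\delta/2$.

We next record an identity. Let $U$ be continuous, concave, and nondecreasing, with $U(0)<\alpha<U(\infty)$. Let $C$ be the unique root of $U(C)=\alpha$. Then
$$\inf_{\theta>0}\sup_{z>0}\frac{1+\theta\{U(z)-\alpha\}}z=\frac1C. \tag{12}$$
Taking $z=C$ gives the lower bound. For the upper bound, take $\theta=1/(Cd)$, where $d>0$ is a supergradient of $U$ at $C$. The numerator is then at most $z/C$. Together with Proposition 1(a), this shows $0<T<\infty$.

**Step 2. Obtain strict slack.** Fix $t>t'>T$ and write $f_\theta(z)=1+\theta\{U_\theta(z)-\alpha\}$. Choose $\theta$ with $f_\theta(z)\le t'z$ for all $z>0$. Put $V(z)=\sum_gp_gu(R_g,z)$. Subadditivity and $u_h\le u_0$ give
$$f_{\theta+\eta}(z)-tz\le-(t-t')z+\eta\{V(z)-\alpha\}.$$
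Choose $z_0>0$ with $V(z_0)<\alpha$, and take $\eta=(t-t')z_0/2$. The right side is bounded above by a negative constant on both $(0,z_0]$ and $[z_0,\infty)$. Rename $\theta+\eta$ as $\theta$.

For a critical block, put $h_g=\theta p_g/\kappa_g$. For every other block, choose a large finite $h_g$. Let $\mu'_g=\delta_{R_g}$ for fine blocks and $\mu'_g=\mu_g$ otherwise. Since $u_0(\mu_g,\cdot)=u_\infty(\delta_{R_g},\cdot)$, Proposition 1(b) gives, for some $\varepsilon>0$,
$$1+\theta\Big\{\sum_gp_gu_{h_g}(\mu'_g,z)-\alpha\Big\}-tz\le-\varepsilon\qquad\text{for all }z>0. \tag{13}$$

**Step 3. Find one good design.** Given a probe for each block, put
$$n_g=\frac{\mathbb E_{\mu'_g}N}{h_g},\qquad v_g=\frac{\max_q\log\mathbb E_qe^{S+h_gq}-\mathbb E_{\mu'_g}S}{h_g}.$$
Let $\mathcal C\subset\mathbb R^2$ consist of all points coordinatewise at least
$$\Big(\theta\sum_gp_gn_g-t,\ \ 1+\theta\Big\{\sum_gp_gv_g-\alpha\Big\}\Big)$$
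for some choice of probes. Mixing normalized probes shows that $\mathcal C$ is convex.

Suppose $\mathcal C$ misses the open negative quadrant. Separation gives a nonzero $(a_1,a_2)\ge0$ with $a_1x_1+a_2x_2\ge0$ on $\mathcal C$. The empty probes show that $a_2>0$. Since $x_1\ge-t$ on $\mathcal C$, the choice $z=a_1/a_2+\varepsilon/(2t)$ gives $zx_1+x_2\ge-\varepsilon/2$ on $\mathcal C$. This contradicts (13). Hence some probes satisfy
$$\theta\sum_gp_gn_g<t,\qquad \theta\Big(\alpha-\sum_gp_gv_g\Big)>1. \tag{14}$$

Merge exactly the fine blocks. Take $y_g=0$ in critical blocks and $y_g=\theta/h_g$ elsewhere. Outside critical blocks there are now $o(L)$ strata, so rounding the $M_k$ has total effect $o(L)$. Probe expectations are polynomials in the risk. By Assumption 2, the design's expected cost and expected log-evidence, divided by $L$, therefore converge to the two left sides of (14).

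These limits are continuous in the design parameters, with $y_g=0$ held fixed in critical blocks. So a fixed rational design has limiting cost below $t$ and limiting log-evidence above one. It has $O(L)$ runs and is eventually eligible.

**Step 4. Account for learning and failure.** The pilot uses at most $B^2\lceil\sqrt L\rceil=o(L)$ labels. Each estimate has variance at most $B^4L^{3/2}$. By Chebyshev's inequality, all estimates are accurate to within $L^{7/8}$, except with probability at most $2B^5L^{-1/4}$. Every eligible sweep costs at most $B^2L$, so this exceptional event contributes $o(L)$ to the expected sweep cost.

When the estimates are accurate and $L$ is large, the design from Step 3 qualifies. The selected design then has expected cost at most $tL+2L^{7/8}$ and expected log-evidence at least $L+2L^{7/8}$. Its log-evidence has variance at most $B^3L$, so it certifies with probability $1-o(1)$.

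After $O(L)$ fallback labels, the square-root term is below half the safety margin. Hoeffding's inequality then gives a geometric tail, so the fallback has expected cost $O(L)$. It is reached with probability $o(1)$. Letting $t\downarrow T$ gives $\limsup\mathbb E_r\tau/L\le T$.

The law of SWEEP's stopping time is invariant under the permutations in Theorem 3. That theorem supplies the matching lower limit. ∎

## D Proof of Theorem 3

Fix $t>0$ and put $D=\{\tau\le tL\}$. If the exponential bound fails, then $\overline{\mathbb P}(D)\ge e^{-o(L)}$ along a subsequence. We show that this implies $T\le t$.

Stop the audit at $\min(\tau,\lfloor tL\rfloor)$ and let $X_k$ be the record of stratum $k$. The likelihood of a transcript is $\prod_k\ell_{r_k}(X_k)$ times a factor that does not depend on $r$.

**Step 1. Replace permutations by a product prior.** Put $M=\lceil\sqrt L\rceil$. In every noncoarse block, replace each risk $r$ by $\tilde r=(\lfloor Mr\rfloor+1)/(M+2)$. Each label probability is multiplied by at least $M/(M+2)$. The probability of $D$ therefore remains at least $e^{-o(L)}$. The empirical law $\tilde\mu_g$ of the rounded risks has at most $M+1$ atoms and converges to $\mu_g$.

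Let $P$ be the law of the transcript when the risks in these blocks are independent draws from $\tilde\mu_g$.

- In a critical block, the draws have empirical law exactly $\tilde\mu_g$ with probability at least $(K_g+1)^{-(M+1)}=e^{-o(L)}$. Conditionally on that event, they form a uniform permutation.
- In a fine block, reveal each risk at its first query. At most $tL$ risks are revealed. Each conditional probability without replacement is at most $K_g/(K_g-tL)=1+o(1)$ times the probability with replacement.

Hence $P(D)\ge e^{-o(L)}$.

**Step 2. Extract a limiting plan.** Consider the number of labels spent in each block, together with the number of strata in each noncoarse block having each nonempty record. After division by $L$, these counts lie in the compact metrizable space $[0,t]^{\mathbb N}$.

Partition this space into at most $L$ cells, with diameters tending to zero. Keep the cell whose intersection with $D$ is most probable, and pass to a subsequence on which the cells converge to a point. We obtain events $D'\subseteq D$ with $P(D')\ge e^{-o(L)}$ on which, uniformly,
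$$\frac1L\sum_{k\in g}|X_k|\to t_g,\qquad \frac1L\#\{k\in g:X_k=x\}\to a_g(x)\quad\text{for each }x\ne\varnothing .$$
Here $\sum_gt_g\le t$ and $\sum_x|x|a_g(x)\le t_g$.

Fix a noncoarse block and drop the subscript. At most $tL/d$ records have length at least $d$. So the normalized number of records with a given nonempty prefix $x$ converges to $b(x)=\sum_{x'\succeq x}a(x')$. Put $b(\varnothing)=\kappa$ in a critical block and $b(\varnothing)=b(0)+b(1)$ in a fine block. In both cases let $a(\varnothing)=b(\varnothing)-b(0)-b(1)$.

Under $P$, a stratum with current record $x$ returns label $i$ with conditional probability $m_{\tilde\mu}(xi)/m_{\tilde\mu}(x)$. Therefore
$$m_{\tilde\mu}(x0)\,\#\{k:X_k\succeq x1\}-m_{\tilde\mu}(x1)\,\#\{k:X_k\succeq x0\}$$
is the terminal value of a martingale with at most $tL$ increments, each bounded by one. By Azuma's inequality, a deviation of order $L$ has exponentially small probability and cannot hold throughout $D'$. Thus
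$$m_\mu(x0)\,b(x1)=m_\mu(x1)\,b(x0).$$

Define a plan that stops at $x$ with probability $a(x)/b(x)$, and with probability one if $b(x)=0$. The last identity shows by induction that $b(x)=b(\varnothing)\mathbb P_\mu(\text{the plan reaches }x)$. Writing $A_g=b(\varnothing)$, we obtain
$$a_g(x)=A_g\,\mathbb P_{\mu_g}(X=x),\qquad A_g\,\mathbb E_{\mu_g}N\le t_g. \tag{15}$$
The plan stops almost surely because $\sum_xa_g(x)=A_g$.

**Step 3. Parametrize the null priors.** Let $\xi$ consist of a number $z_g\ge0$ for each coarse block and a probability measure $\rho_g$ on $[0,1]$ for each other block. Require $\rho_g\ge\varepsilon\mu_g$ for some $\varepsilon>0$. The set of such $\xi$ is convex. Using the plans from Step 2, define
$$\Lambda_g(\theta)=\begin{cases}\theta p_g\,u_\infty(\mu_g,z_g)-z_gt_g,&g\text{ coarse},\\[4pt] \kappa_g\,\mathbb E_{\mu_g}\log\dfrac{\int e^{\theta p_gq/\kappa_g}\ell_q(X)\,\rho_g(dq)}{m_{\mu_g}(X)},&g\text{ critical},\\[10pt] \theta p_g\displaystyle\int q\,\rho_g(dq)+A_g\,\mathbb E_{\mu_g}\log\dfrac{m_{\rho_g}(X)}{m_{\mu_g}(X)},&g\text{ fine},\end{cases}$$
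and put $\Lambda(\theta;\xi)=\sum_g\Lambda_g(\theta)-\theta\alpha$ for $\theta\ge0$.

The logarithms are at least $\log\varepsilon$, and their expectations are bounded above by Jensen's inequality. Thus $\Lambda$ is finite. It is concave in $\xi$, and convex and differentiable in $\theta$, with derivative at most one. Concavity in $\xi$ makes the following set convex:
$$\mathcal S=\{(s,v):\text{for some }\xi,\ \Lambda(\theta;\xi)\ge\theta s-v\text{ for all }\theta\ge0\}.$$

**Step 4. Use validity to exclude $s>0$, $v<1$.** Suppose such a pair lies in $\mathcal S$, with witness $\xi$. The function $\Lambda(\theta)-\theta s/2$ tends to infinity, so it has a minimizer $\theta_0\ge0$. There $\Lambda'(\theta_0)\ge s/2$, with equality if $\theta_0>0$. Hence
$$\Lambda'(\theta_0)\ge s/2,\qquad \Lambda(\theta_0)-\theta_0\Lambda'(\theta_0)\ge-v. \tag{16}$$

We construct a prior on $q$. In a noncoarse block, draw the $q_k$ independently from $\tilde\rho_g=\rho_g-\varepsilon\mu_g+\varepsilon\tilde\mu_g$. In a coarse block, with $\eta=s/4$, set
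$$q_k=\min\{u(r_k,z_g),\ 1-\eta(1-r_k)\}.$$
Let $Q$ be the mixture of transcript laws over the part of this prior where $\pi^\top q\ge\alpha$, without renormalizing. Validity gives $Q(D)\le e^{-L}$.

Put $h_k=\theta_0p_g/\kappa_g$ for strata in critical blocks and $h_k=0$ otherwise. For noncoarse strata, define
$$Z_k=\frac{\int e^{h_kq}\ell_q(X_k)\,\tilde\rho_g(dq)}{m_{\tilde\mu_g}(X_k)}\ge\varepsilon,\qquad \gamma_k(dq)\propto e^{h_kq}\ell_q(X_k)\,\tilde\rho_g(dq).$$
With $\gamma=\bigotimes_k\gamma_k$, the absolutely continuous part of $Q$ has density
$$\frac{dQ}{dP}=\prod_{k\text{ coarse}}\frac{\ell_{q_k}(X_k)}{\ell_{r_k}(X_k)}\ \prod_{k\text{ noncoarse}}Z_k\ \cdot\ \mathbb E_\gamma\Big[\mathbf 1\{\pi^\top q\ge\alpha\}\,e^{-\sum_kh_kq_k}\Big]. \tag{17}$$
We estimate each block's contribution on $D'$.

*Critical blocks.* We have
$$\liminf L^{-1}\sum_{k\in g}\log Z_k\ge\Lambda_g(\theta_0).$$
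To see this, apply (15) to a finite set $F$ of records with $a_g(x)>0$. The remaining strata number $L\{\sum_{x\notin F}a_g(x)+o(1)\}$, and each contributes at least $\log\varepsilon$. Then let $F$ increase.

The same truncation, applied to the bounded means of the $\gamma_k$, shows that $\mathbb E_\gamma\sum_{k\in g}\pi_kq_k\to\Lambda'_g(\theta_0)$. The variance of this sum is at most $1/K_g$. Thus, in $\gamma$-probability,
$$\sum_{k\in g}\pi_kq_k\to\Lambda'_g(\theta_0),\qquad L^{-1}\sum_{k\in g}h_kq_k\to\theta_0\Lambda'_g(\theta_0).$$

*Fine blocks.* Unvisited strata have $Z_k=1$. Truncation over the visited strata gives
$$\liminf L^{-1}\sum_{k\in g}\log Z_k\ge\Lambda_g(\theta_0)-\theta_0\Lambda'_g(\theta_0).$$
Visited strata have total prevalence $o(1)$, and $\gamma_k=\tilde\rho_g$ for all others. Hence $\sum_{k\in g}\pi_kq_k\to\Lambda'_g(\theta_0)$ in $\gamma$-probability.

*Coarse blocks.* Since $q_k\ge u(r_k,z_g)-\eta$,
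$$\sum_{k\in g}\pi_kq_k\ge\Lambda'_g(\theta_0)-\eta p_g-o(1).$$
Each one-label increment $Y=\log(\ell_{r_k}/\ell_{q_k})$ has conditional mean at most $z_g$. It also satisfies $e^Y\le1/\eta$ and $\mathbb Ee^{-Y}\le1$, so the increments are uniformly subexponential. By the martingale Bernstein inequality, for any $\zeta>0$ their sum exceeds $z_g\sum_{k\in g}|X_k|+\zeta L$ with exponentially small probability. Remove these events from $D'$, which preserves $P(D')\ge e^{-o(L)}$. The block then contributes at least
$$-z_gt_g-\zeta-o(1)=\Lambda_g(\theta_0)-\theta_0\Lambda'_g(\theta_0)-\zeta-o(1)$$
to $L^{-1}\log(dQ/dP)$.

Summing over blocks, $\pi^\top q-\alpha\ge\Lambda'(\theta_0)-\eta-o(1)>0$ with $\gamma$-probability tending to one. Let $G$ be the number of blocks. By (16) and (17), $dQ/dP\ge e^{-(v+G\zeta+o(1))L}$ uniformly on $D'$. Therefore
$$e^{-L}\ge Q(D')\ge e^{-(v+G\zeta+o(1))L},$$
which is false for small $\zeta$.

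**Step 5. Find one multiplier for all priors.** The set $\mathcal S$ contains a point with $s>0$. Indeed, take the $z_g$ large and $\rho_g=\eta\mu_g+(1-\eta)\delta_{1-\eta}$ with $\eta$ small. Dominated convergence gives $\lim_{\theta\to\infty}\Lambda'(\theta)\ge(1-\eta)^2-\alpha>0$, and a tangent at large $\theta$ provides the point.

Separate $\mathcal S$ from the open quadrant excluded in Step 4. This gives a nonzero $(c_1,c_2)\ge0$ with $c_1s+c_2(1-v)\le0$ on $\mathcal S$. The point just constructed forces $c_2>0$. Put $\theta=c_1/c_2$, so that $\theta s-v\le-1$ on $\mathcal S$.

For each $\xi$, the tangent to $\Lambda(\cdot;\xi)$ at $\theta$ defines a point of $\mathcal S$. Hence
$$\Lambda(\theta;\xi)\le-1\qquad\text{for every }\xi. \tag{18}$$
The choice $z_g=0$, $\rho_g=\mu_g$ has $\Lambda(0;\xi)=0$, so $\theta>0$.

**Step 6. Optimize each block.** We claim that, for every $z>0$,
$$\sup\Lambda_g(\theta)\ge\theta p_g\,u_{\theta p_g/\kappa_g}(\mu_g,z)-zt_g, \tag{19}$$
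where the supremum is over the block's component of $\xi$.

For a coarse block, take $z_g=z$. For a fine block, take $\rho_g=\varepsilon\mu_g+(1-\varepsilon)\nu$, with $\nu$ from Theorem 1. Apply (1), (15), and concavity of the logarithm, and let $\varepsilon\to0$.

For a critical block, put $h=\theta p_g/\kappa_g$ and drop the subscript from $\mu_g$. Truncate its plan at length $d$ and combine all records of length $d$ into one outcome. This outcome has probability $\beta_d=\mathbb P_\mu(N\ge d)\to0$. Let $S$ range over real functions of the finitely many resulting outcomes $o$. By (3) and $\log y\le y-1$,
$$hu_h(\mu,z)-z\mathbb E_\mu N\le\inf_S\max_\rho\Big\{\int\mathbb E_qe^{S+hq}\rho(dq)-1-\mathbb E_\mu S\Big\}.$$
The expression in braces is convex and continuous in $S$. It is affine and continuous on the weakly compact convex set of probability measures $\rho$. Under these conditions, Sion's (1958) theorem permits exchanging the infimum and maximum. Minimizing each coordinate of $S$ turns the right side into
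$$\max_\rho\sum_o\mathbb P_\mu(o)\log\frac{\int e^{hq}\,\mathbb P_q(o)\,\rho(dq)}{\mathbb P_\mu(o)} .$$
The combined outcome contributes at most $\beta_d(h-\log\beta_d)$. For a maximizer $\rho$, choose $\rho_g=\varepsilon\mu+(1-\varepsilon)\rho$. Use its second component on records shorter than $d$ and its first component on all other records. This yields
$$\frac{\Lambda_g(\theta)}{\kappa_g}\ge hu_h(\mu,z)-z\mathbb E_\mu N-\beta_d(h-\log\beta_d)+\log(1-\varepsilon)+\beta_d\log\varepsilon .$$
Let $d\to\infty$ and then $\varepsilon\to0$. With (15), this proves (19).

Finally, sum (19) over the blocks and use (18). We obtain $1+\theta\{U_\theta(z)-\alpha\}\le tz$ for every $z>0$, so $T\le t$. ∎

## E Proofs of the Threshold Results

### E.1 Proof of Corollary 2

Without critical blocks, $U_\theta$ is the left side of (5) and does not depend on $\theta$. Identity (12) gives the first claim.

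For the second, every subsequence has a further subsequence on which $\sum_k\pi_k\delta_{r_k}$ converges weakly. Assumption 2 then holds with one coarse block. Continuity of $u(\cdot,z)$ and uniqueness of the root give $C^\star(r)\to1/T$ along it. Theorem 2 completes the proof. ∎

### E.2 Proof of Corollary 3

The endpoint values follow from Corollary 2. Fix $0<\kappa<\infty$, and let $T_\theta$ be the inner supremum in (4).

**Step 1. Compare with the Chernoff constant.** For $\theta<1/(\alpha-R)$, letting $z\to0$ gives $T_\theta=\infty$. Fixing any $z>C^\star$ and using $u_h\ge u_\infty$ shows that $T_\theta\to\infty$ as $\theta\to\infty$. The infimum may therefore be restricted to a compact interval in $(0,\infty)$. On that interval,
$$T_\theta\ge\frac{1+\theta\{u_{\theta/\kappa}(\mu,C^\star)-u_\infty(\mu,C^\star)\}}{C^\star}.$$
By Proposition 1, the right side is continuous in $\theta$ and strictly exceeds $1/C^\star$. Hence $T(\kappa)>1/C^\star$.

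**Step 2. Compare with pooling.** Put $C_0=\mathrm{kl}(R,\alpha)$. The proof of (12) provides $\theta$ with $1+\theta\{u(R,z)-\alpha\}\le z/C_0$ for all $z$. Since $R$ is interior, $\{u(R,z)-R\}/z\to\infty$ as $z\to0$. This forces $1+\theta(R-\alpha)<0$.

For this $\theta$, the ratio in (4) is continuous in $z$, negative near zero, and tends to zero at infinity. By Proposition 1(c), it is everywhere below $1/C_0$. Its supremum is therefore below $1/C_0$.

**Step 3. Prove continuity.** Let $\kappa_n\to\kappa$ in $[0,\infty]$. By Theorem 2, we can choose for each $n$ an audit with $L\ge n$ and $|\mathbb E_r\tau/L-T(\kappa_n)|\le1/n$. We can also require its profile to be within $1/n$ of $\mu$ and its ratio $K/L$ to be within $1/n$ of $\kappa_n$, in compatible metrics. These audits satisfy Assumption 2 with limit $(\kappa,\mu)$. A second application of Theorem 2 gives $T(\kappa_n)\to T(\kappa)$. ∎
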